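# The Price of Fast Constrained Policy Optimization Under Model Mismatch

Claude

*Autonomous unpublished manuscript*

## Abstract

Trust-region methods for robust constrained reinforcement learning (RL) aim to protect both the worst-case reward and the worst-case constraint throughout training. The guarantees of Robust Constrained Policy Optimization (RCPO) cover one update at a time and depend on a mismatch coefficient $M$. We study how much protection is possible over a whole training run. Logarithmically many steps always suffice to reach the optimum while keeping a fraction $1/M$ of the initial reward and of the constraint threshold. We prove that substantially better protection can require exponentially many steps, for every trust-region method, even when a perfectly safe and monotone route exists. For large $M$, this holds already for a fraction of order $(\log M)^2/M$. For Kullback–Leibler uncertainty of radius $\kappa$ and effective horizon $H$, the critical additive loss is $\Theta(H\min\{1,\sqrt{\kappa H}\})$. Below it, $2^{\Omega(n)}$ steps are needed with $n$ states, two actions and one constraint. These lower bounds are unconditional. We also show that deciding whether safe training is possible is PSPACE-hard, even approximately.

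## 1. Introduction

In constrained RL, an agent maximizes its reward while keeping a utility above a threshold. If the training model may differ from the real environment, both quantities are evaluated in the worst case over a set of transition kernels. Intermediate policies may be deployed, so one would like each of them to be feasible and no worse than the initial policy.

Sun et al. (2024) designed RCPO for this purpose. They bound the reward loss and the constraint violation of one update by terms of order $M\sqrt\delta$. Here $\delta$ is the trust-region radius, and $M$ is the largest ratio between state occupancies under two admissible kernels. Their bounds allow reward losses to accumulate and do not imply convergence. It is natural to ask whether a better update could keep both losses small over the whole run and still reach a good policy quickly.

We show that this is impossible in general, and that $M$ determines the price of training quickly. The table lists the protection required of every iterate.

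| Mismatch | Always achievable in logarithmically many steps | Can require exponentially many steps |
|---|---|---|
| Large $M$ | fraction $1/M$ kept | fraction $O((\log M)^2/M)$ kept |
| $M$ near $1$ | fraction $1/M$ kept | fraction $1-\Omega(M-1)$ kept |
| KL radius $\kappa\le 1/H$ | loss at most $H\sqrt{\kappa H}$ | loss at most a small constant times $H\sqrt{\kappa H}$ |

The fast run interpolates between its endpoints in a single model, ignoring the mismatch. Thus, in the worst case, attending to the mismatch along the way buys only a constant or polylogarithmic factor, unless training takes exponential time.

The lower bounds concern sequences of stationary policies, so they apply even to a method that knows the model and has unlimited computation. They also do not come from a trap that cannot be escaped. Every hard instance has a continuous route to the target reward along which the constraint holds exactly and the reward never decreases.

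The main idea is to set the utility equal to one minus the reward. In any single model, the two values then have a constant sum. Under mismatch, their sum falls by the width of the interval of possible returns. We make this width measure the violation of a Boolean formula whose approximate solutions can only be traversed slowly.

## 2. Related Work

**Constrained RL.** Trust regions were brought to constrained Markov decision processes (MDPs) by Achiam et al. (2017) and Yang et al. (2020). Without mismatch, occupancy measures form a convex set (Altman, 1999). Interpolating them gives monotone paths and connected superlevel sets (Müller & Montúfar, 2022; Zeng et al., 2023). Our upper bound discretizes this known path. Li et al. (2023) prove an exponential lower bound for one algorithm, softmax policy gradient. Ours holds for every sequence of small updates.

**Robust RL.** Under $(s,a)$-rectangular uncertainty, dynamic programming solves the unconstrained problem (Iyengar, 2005). We use it to show that either guarantee alone is compatible with fast training.

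**Constrained RL under Model Uncertainty.** Strong duality can fail in this setting (Ma et al., 2025). Ganguly et al. (2025) obtain polynomial iteration bounds for the returned policy under additional assumptions. The closest negative result is due to Kitamura et al. (2026), who prove that feasibility with multiple constraints is NP-hard for finite rectangular uncertainty sets. That result concerns finding a policy. We study reaching one safely, and obtain unconditional bounds and PSPACE-hardness with one constraint and arbitrarily small mismatch.

**Reconfiguration.** Solution graphs of Boolean formulas can have exponential diameter (Gopalan et al., 2009). Hirahara & Ohsaka (2024) and Guruswami et al. (2024) prove that reachability remains PSPACE-hard when a constant fraction of constraints may be violated. Their reductions have polynomial size, and we need linear size to obtain the exponent $\Omega(n)$. Appendix A gives a direct construction. From Guruswami et al. it borrows the idea of keeping several encoded copies of a configuration, with a control variable marking the copy being rewritten. For related work on computation under adversarial errors, see Anshu et al. (2026).

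## 3. Preliminaries and Problem Formulation

### 3.1 Constrained MDP

The state space $\mathcal S$ and action space $\mathcal A$ are finite. The reward $r$ and utility $c$ take values in $[0,1]$. The initial distribution $\rho$ has smallest entry $\rho_{\min}>0$. The discount factor is $\gamma$, and $H=1/(1-\gamma)$. As in Sun et al. (2024), policies are stationary and randomized. For a kernel $p$ and $f\in\{r,c\}$, let

$$d_p^\pi(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P(s_t=s),\qquad V^\pi_{f,p}=H\sum_{s,a}d_p^\pi(s)\pi(a|s)f(s,a).$$

A *normalized* value is a value divided by $H$.

### 3.2 Robust MDP

The uncertainty set is a product $\mathcal P=\bigotimes_{s,a}\mathcal P_s^a$ of compact sets, and $V_f^\pi=\min_{p\in\mathcal P}V^\pi_{f,p}$. By rectangularity, $V_f^\pi$ is the $\rho$-average of the robust values of the individual states (Iyengar, 2005). We take the mismatch coefficient of Sun et al. uniformly over policies:

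$$M=\sup_\pi\ \sup_{p,p'\in\mathcal P}\big\|d_p^\pi/d_{p'}^\pi\big\|_\infty .$$

The *KL set of radius $\kappa$* around a nominal kernel $p^0$ has $\mathcal P_s^a=\{q: D_{KL}(q\|p^0(\cdot|s,a))\le\kappa\}$. For this set, write

$$\sigma=\min\{1,\sqrt{\kappa H}\}.$$

### 3.3 Problem Formulation

A policy is *feasible* if $V_c^\pi\ge d$. Let $V^*$ be the largest value of $V_r^\pi$ over feasible policies. A policy is *$\epsilon$-optimal* if $V_r^\pi\ge V^*-\epsilon$ and $V_c^\pi\ge d-\epsilon$.

A *run* is a sequence of policies $\pi_0,\dots,\pi_T$. It is *$\epsilon$-safe* if

$$V_r^{\pi_k}\ge V_r^{\pi_0}-\epsilon\quad\text{and}\quad V_c^{\pi_k}\ge d-\epsilon\qquad\text{for all }k.$$

We use a strict step condition for upper bounds and a permissive one for lower bounds. A *$\delta$-run* has $D_{KL}(\pi_{k+1}\|\pi_k)(s)\le\delta$ for all $k$ and $s$. A run is *$\eta$-local* if, for each $k$, some $p\in\mathcal P$ satisfies

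$$\mathbb E_{s\sim d_p^{\pi_k}}\big[D_{TV}(\pi_{k+1},\pi_k)(s)\big]\le\eta .$$

By Pinsker's inequality, a bound $\delta$ on the expected KL divergence makes a run $\sqrt{\delta/2}$-local. This holds for either direction of the divergence and any admissible kernel. In particular, it covers the step bound used in the analysis of RCPO.

A *safe path* is a continuous path of feasible policies, with all action probabilities positive, along which $V_r$ is nondecreasing. By compactness, it contains a $0$-safe $\delta$-run between its endpoints for every $\delta>0$.

## 4. Limits of Robust Constrained Policy Optimization

We first describe the hard instance for KL sets and then state the results. Proofs are in the appendix.

### 4.1 Instance Design

**Step 1: A slow formula.** A *flip* changes one variable of a Boolean assignment. Clauses may be repeated. The variables within a clause are distinct, and every variable occurs in some clause.

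**Lemma 4.1.** *Let $\mathsf T$ be a deterministic Turing machine that always halts and uses linear space. There are constants $K\ge2$, $C$ and $\zeta\in(0,1)$ with the following property. From any input of sufficiently large length $\nu$, one can compute in polynomial time a CNF formula with $m\in[\nu,C\nu]$ clauses of width at most $K$, a satisfying assignment $x^0$, and a variable $y$ that is false in $x^0$, such that:*

*(a) If $\mathsf T$ accepts, then some sequence of flips leads from $x^0$, through satisfying assignments, to one in which $y$ is true.*

*(b) If $t$ flips lead from $x^0$ to an assignment in which $y$ is true, and every assignment on the way violates at most $\zeta m$ clauses, then $\mathsf T$ accepts within $t$ steps.*

**Step 2: Fractional assignments.** A policy will assign a number $u_\ell\in[0,1]$ to each literal $\ell$. We *round* $u$ by making a variable $x$ true exactly when $u_x>1/2$.

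A clause is *sound* at $u$ if one of its literals has $u_\ell\ge7/12$ and each of its variables has $\min\{u_x,u_{\neg x}\}\le1/2$. It is *lost* in a step from $u$ to $u'$ if it is sound at $u$ and all its literals with $u_\ell\ge7/12$ have $u'_\ell\le1/2$.

**Lemma 4.2.** *Consider $u^0,\dots,u^T$, where $u^0$ rounds to $x^0$ and $u_y^T>1/2$. Suppose that at most $\zeta m/4$ clauses are unsound at each $u^k$, and at most $\zeta m/2$ are lost in each step. Then $\mathsf T$ accepts within $KmT$ steps.*

**Step 3: Tests that detect mismatch.** Let $\mathcal A=\{0,1\}$, $c=1-r$ and $d=H/2$. Each literal $\ell$ has an absorbing state whose reward equals the action taken. Its normalized reward value is $u_\ell=\pi(1|\ell)$. Two further absorbing states, $\mathbf 0$ and $\mathbf 1$, have constant rewards $u_{\mathbf 0}=0$ and $u_{\mathbf 1}=1$.

A *test* $\tau$ has a threshold $\theta_\tau$ and a list of at most $K+1$ of these absorbing states. It consists of a waiting state and a complete binary tree of $2^J-1$ decision states, where $J=\lceil\log_2(K+1)\rceil$. All its states have reward $\theta_\tau$.

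Under either action, the waiting state moves to the root with nominal probability $1/H$ and otherwise stays put. In the tree, the action selects a child deterministically. The $2^J$ exits lead to the listed states, each appearing at least once. The *mean* of the test is the expectation of $u$ at the exit selected by the policy. Its *residual* is $\xi_\tau=\text{mean}-\theta_\tau$. We use the following tests.

| Test | Number | Threshold | List |
|---|---|---|---|
| Clause | one per clause | $2/3$ | its literals, $\mathbf 0$ |
| Consistency | one per clause and variable $x$ in it | $1/3$ | $x,\ \neg x,\ \mathbf 1$ |
| Goal | $m'=\lfloor\zeta m/108\rfloor$ | $2/3$ | $y,\ \mathbf 0$ |

Finally, add three times as many *dial* states as all other states together. A dial is absorbing, and its reward equals the action taken. The instance has $n=\Theta(m)$ states. We use uniform $\rho$ and the KL set of radius $\kappa$.

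**Lemma 4.3.** *For $\gamma\in[1/2,1)$ there is a number $\Lambda\ge\sigma H/(9\cdot2^Jn)$ such that every policy satisfies*

$$V_r^\pi+V_c^\pi=H-\Lambda\sum_\tau|\xi_\tau|.\tag{1}$$

*If $\kappa H\le1$, then $M\le1+4\sigma$.*

By (1), a run that protects both values must keep most residuals small. It must therefore keep most clauses satisfied.

### 4.2 Theoretical Results

We begin with what can always be achieved quickly.

**Theorem 4.4 (Fast training).** *Let $\pi_0$ be feasible with all action probabilities at least $\pi_{\min}>0$, and let $\delta\in(0,1)$. There is a $\delta$-run from $\pi_0$ to an optimal policy with*

$$O\Big(\frac1{\sqrt\delta}\log\frac{2H\log(e/\pi_{\min})}{\rho_{\min}\,\delta}\Big)$$

*steps, in which $V_r^{\pi_k}\ge V_r^{\pi_0}/M$ and $V_c^{\pi_k}\ge d/M$ for all $k$. For a KL set, this run is also $\sigma H$-safe.*

This is an existence statement, since the run is built from an optimal policy. Our main result shows that its tolerance cannot be improved by more than a constant factor.

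**Theorem 4.5 (KL mismatch).** *There is an absolute constant $a_0>0$ with the following property. For all $\gamma\in[1/2,1)$, all $\kappa>0$ and all sufficiently large $n$, there is an instance with at most $n$ states, two actions, uniform $\rho$ and a KL set of radius $\kappa$, together with a policy $\pi_0$, such that:*

1. *A safe path leads from $\pi_0$ to an optimal policy.*
2. *For $\epsilon=a_0\sigma H$, every $a_0$-local, $\epsilon$-safe run from $\pi_0$ to an $\epsilon$-optimal policy has at least $2^{a_0n}$ steps.*
3. *If $\kappa H\le1$, then $M\le1+4\sigma$.*

Fix $\gamma$, $\kappa$ and a small $\delta$. On these instances, changing the tolerance by a constant factor changes the length of the shortest run from $O(\log n)$ to $2^{\Omega(n)}$. The second row of the table in Section 1 follows by taking $\sigma=(M-1)/4$ for a prescribed bound $M\in(1,5]$.

The constant $a_0$ is small. When the mismatch is large, however, a fast run must give up almost all of the reward or almost all of the utility.

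**Theorem 4.6 (Large mismatch).** *There is an absolute constant $C$ with the following property. For every $M\ge C$ and all $n$ sufficiently large in terms of $M$, there is an instance with at most $n$ states, at most $C$ actions, mismatch coefficient at most $M$, $H=\Theta(\log M)$ and $d=0.3H$, together with a policy $\pi_0$ satisfying $0.3H\le V_r^{\pi_0}\le0.36H$, such that:*

1. *A safe path leads from $\pi_0$ to a policy with $V_r\ge0.6H$.*
2. *Every $1/(CM)$-local run from $\pi_0$ that reaches $V_r\ge H/2$ in fewer than $2^{n/M^C}$ steps contains a policy $\pi$ with*

$$\min\{V_r^\pi,V_c^\pi\}\le\frac{C(\log M)^2}{M}\,H.$$

Hence the factor $1/M$ in Theorem 4.4 is optimal up to $O((\log M)^2)$. The step size corresponds to $\delta=\Theta(M^{-2})$, the scale at which the factor $M\sqrt\delta$ in the RCPO guarantee is of constant order.

One might hope at least to recognize the instances on which safe training is possible.

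**Theorem 4.7 (Hardness).** *Fix rational $\gamma\in[1/2,1)$ and $\kappa>0$. There are $\epsilon,\eta>0$ such that, given a two-action instance with a KL set of radius $\kappa$ and a feasible $\pi_0$, it is PSPACE-hard to distinguish between two cases:*

- *A safe path leads from $\pi_0$ to an optimal policy.*
- *No $\eta$-local, $\epsilon$-safe run leads from $\pi_0$ to an $\epsilon$-optimal policy.*

Lastly, the exponent in Theorem 4.5 has the right order, and the lower bound needs both guarantees.

**Proposition 4.8.** *Let $\epsilon,\eta\in(0,1)$, and measure steps by the largest total variation distance over states.*

*(a) Every run with steps at most $\eta$ has a subsequence with the same endpoints, steps at most $2\eta$, and length at most $\lceil|\mathcal A|/\eta\rceil^{|\mathcal S||\mathcal A|}$.*

*(b) Fix $f\in\{r,c\}$. Any two policies $\pi,\pi'$ are joined by $O(\eta^{-1}H\log(2H/\epsilon))$ steps of size at most $\eta$, along which $V_f\ge\min\{V_f^\pi,V_f^{\pi'}\}-\epsilon$.*

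## 5. Conclusion

Per-update guarantees for robust constrained RL cannot in general be strengthened to fast training that nearly preserves both reward and feasibility. The unavoidable loss is $\Theta(H\min\{1,\sqrt{\kappa H}\})$ for KL sets, and a factor $M^{1-o(1)}$ for large mismatch. These are worst-case statements about stationary policies and small steps. They do not cover policies with memory, or methods that jump directly to a policy computed offline. Whether the factor $(\log M)^2$ can be removed remains open.

## Appendix A. Proof of Lemma 4.1

We simulate $\mathsf T$ with a fixed number of registers that hold elements of a group algebra. Each register is stored in an expander code on which the group acts by permutations, so every instruction can be checked locally. Notation introduced in this appendix is local to it.

### A.1 The groups

Let $\Gamma$ be the kernel of $SL_3(\mathbb Z)\to SL_3(\mathbb Z/2)$, and let $G$ be its image in $SL_3(\mathbb Z/2^{j+1})$. Then $|G|=2^L$ with $L=8j$. Choose $j$ so that $\nu\le|G|<256\nu$. The element $h=I+2E_{12}$ has order $2^j$ in $G$.

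Fix a finite symmetric generating set $\Sigma$ of $\Gamma$ containing $I$ and $h$. Since $\Gamma$ has property (T), Margulis's theorem gives a constant $\lambda_0<1$, independent of $j$, that bounds the absolute value of every nontrivial normalized eigenvalue of the Cayley graph of $(G,\Sigma)$ (Lubotzky, 1994, Chapter 3). In particular, this graph has diameter $O(j)$.

For $i=1,\dots,j$ in turn, list the binary digits of weight $2^i$ in the eight entries of $g-I$ other than entry $(3,3)$. Let $G_k$ consist of those $g$ whose first $k$ listed digits vanish. On matrices $g=I+2^iA$, the map $g\mapsto A\bmod2$ is a homomorphism that is invariant under conjugation by $G$. Its values have trace zero, so eight entries determine the ninth. Thus

$$G=G_0\supseteq G_1\supseteq\dots\supseteq G_L=\{I\}$$

are normal subgroups of $G$ with successive indices at most two. Since $|G|=2^L$, every index equals two.

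Let $R=\mathbb F_2[G]$, $N_k=\sum_{g\in G_k}g$ and $N=N_0$. Choose any $g_k\in G_{k-1}\setminus G_k$, and put $y_k=1+g_k$. For an integer $e=\sum_{k=1}^Le_k2^{k-1}$ with $e_k\in\{0,1\}$, define products in the style of Jennings (1941):

$$b_e=y_L^{e_L}\cdots y_1^{e_1},\qquad b_e^*=y_1^{1-e_1}\cdots y_L^{1-e_L}.$$

Each $N_k$ is central, $N_L=1$, $y_kN_k=N_{k-1}$ and $y_k^2N_k=0$. Evaluating $b_e^*b_f$ from the middle outward gives

$$b_e^*b_e=N,\qquad b_e^*b_f=0\quad\text{for }f>e.\tag{2}$$

Hence the $b_e$ form a basis of $R$. Moreover, $N\in RX$ for every nonzero $X\in R$: multiply by $b_e^*$, where $e$ is the least index occurring in $X$.

### A.2 The code

We use an expander code (Sipser & Spielman, 1996) on a Cayley graph, as in Kaufman & Wigderson (2010).

Put $\beta=1/50$. Let $s_1,\dots,s_D$ list all products of a fixed large number of elements of $\Sigma$, with multiplicity, so that the eigenvalue bound becomes $\lambda\le\beta/4$. For large $D$, random choice gives binary $\lfloor D/4\rfloor\times D$ matrices $P,P'$ whose rows are jointly independent and whose kernels each have minimum distance at least $\beta D$.

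A *word* $x\in R^D$ labels the edges of a bipartite graph on two copies of $G$. The edge from $g$ to $gs_i$ carries the coefficient of $g$ in $x_i$. A *codeword* satisfies the checks $P$ at every left vertex and $P'$ at every right vertex. Equivalently,

$$\sum_iP_{ki}x_i=0\quad\text{and}\quad\sum_iP'_{ki}x_is_i=0\qquad\text{for all }k.$$

Write these equations as $xQ=0$. The codewords form a left $R$-module.

Replacing all group elements by $1$ turns $Q$ into a binary matrix of full column rank. The kernel of this map $R\to\mathbb F_2$ is nilpotent, because $G$ is a 2-group. Hence some $2\lfloor D/4\rfloor$ rows of $Q$ form an invertible matrix over $R$. Set one of the other coordinates to $1$ and the rest to $0$, and solve for the chosen coordinates. This gives a codeword $w$ with one coordinate equal to $1$. We encode $X\in R$ as $Xw$, which is injective.

Put $E=\beta^2|G|D/4$. If a word $x$ has Hamming weight $|x|\le E$ and fails the checks at $v$ vertices, then

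$$|x|\le2Dv.\tag{3}$$

To see this, let $\omega=|x|/(|G|D)$, and call a vertex heavy if it meets at least $\beta D$ nonzero edges. At most a fraction $\omega/\beta$ of each side is heavy. By the expander mixing lemma, the fraction of edges with two heavy ends is at most $(\omega/\beta)^2+\lambda\omega/\beta\le\omega/2$. So at least half the nonzero edges meet a vertex that is not heavy. Each such vertex fails its checks and meets at most $D$ edges, proving (3).

### A.3 The program

A *program* has finite control and finitely many registers with values in $R$. It may branch on whether a register is zero. For distinct registers $X,X'$ and $s\in\Sigma$, it may execute

$$X\leftarrow X+X',\qquad X\leftarrow sX,\qquad X\leftarrow X+1,\qquad X\leftarrow X+N.\tag{4}$$

We build a deterministic program, independent of $j$, that simulates $\mathsf T$.

We use the standard counter simulation (Fischer et al., 1968) in the following form. For every Turing machine and constant $C'$, a fixed counter program simulates the machine on $C'k$ cells, for all large $k$, with counters in $[0,2^k)$. It uses increments, decrements and zero tests, and the initial tape is encoded in the initial counters. Indeed, cut the tape into a constant number of sufficiently short segments. Store each as two integer stacks, and push and pop by multiplication and division using a spare counter.

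*Small counters.* Store $t\in[0,2^j)$ as $h^t$. Multiplication by $h^{\pm1}$ increments or decrements $t$. Adding $1$, testing for zero and adding $1$ again tests whether $t=0$.

The program can therefore run a *controller*, a Turing machine with $O(j)$ cells that is given $j$ and issues instructions to the other registers. The controller can multiply in $G$ and enumerate products of $O(j)$ generators. We take $g_k$ to be the first such product in $G_{k-1}\setminus G_k$. The controller can then multiply any register by $g_k^{\pm1}$, and so can perform $X\leftarrow X+y_kX'$ while restoring $X'$.

*Products.* Following Ben-Or & Cleve (1992), perform $X\leftarrow X+y_kzX'$ by executing the following pair twice, with a third register $X''$:

$$X\leftarrow X+y_kX'',\qquad X''\leftarrow X''+zX'.$$

This restores $X''$ whatever its contents, so the recursive call can use $X$ as its third register. For a product of at most $L$ factors, the recursion needs $O(L)$ bits of controller memory. Thus the program can add $b_e$ to a register. It can also test whether $b_e^*X=0$, by adding $b_e^*X$ to a zero register, testing, and adding it again.

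*Large counters.* Store $t=\sum_et_e2^e\in[0,2^{|G|})$ as $X=\sum_et_eb_e$. By (2), $b_e^*X=t_eN$ whenever all lower bits vanish. To increment, go through $e=0,1,\dots$, adding $b_e$ and stopping as soon as $b_e^*X\ne0$. To decrement, find the least $e$ with $b_e^*X\neq0$ and add $b_0+\dots+b_e$.

Since $|G|\ge\nu$, these counters simulate $\mathsf T$, using at least one instruction per step. The initial registers are computable in polynomial time. We may assume that there is a single accepting control state, at which the program halts.

### A.4 Undirected computation

View the program as a finite graph on its control states. Each arc carries an instruction from (4) or the identity. It may also carry a *guard*, which requires one register to be zero before the instruction is applied. All instructions are invertible, and we allow arcs to be traversed in both directions.

A branch from $q$ to $q'$ that requires $X\ne0$ needs a replacement. Introduce a register $Y$, initially zero, and a control state $\tilde q$ with the following arcs:

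- an arc $q\to\tilde q$ with guard $Y=0$;
- an arc $q'\to\tilde q$ with guard $Y=0$ and instruction $Y\leftarrow Y+N$;
- loops at $\tilde q$ with instructions $Y\leftarrow Y+X$ and $Y\leftarrow sY$ for $s\in\Sigma$.

If $X=0$, the loops fix both $0$ and $N$, so one can only leave the way one entered. If $X\ne0$, the loops can add $gX$ to $Y$ for any $g\in G$, and hence can add $N\in RX$. So the replacement can be crossed exactly when $X\ne0$.

Along a step of a deterministic program, the time remaining until acceptance either changes by one or is infinite at both ends. Therefore an undirected walk from the initial configuration to the accepting state exists exactly when $\mathsf T$ accepts. Every such walk is at least as long as the running time of $\mathsf T$.

### A.5 The formula

Subdivide each arc $\tau$ from $q$ to $q'$ into a path $q,\tau_1,\tau_2,\tau_3,q'$, and call the resulting graph $Z$. The variables are one control bit for each vertex of $Z$ and the bits of two *banks* $A,B$. Each bank holds one word per register.

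The instruction of $\tau$ acts on a bank by adding one word to another, permuting a word, or adding $w$ or $Nw$. Call this map $U_\tau$. It commutes with encoding, and each output bit depends on at most two input bits. Measure the distance between banks by the largest Hamming distance over registers. Both $U_\tau$ and its inverse at most double this distance.

Attach the following conditions to the vertices of $Z$.

| Vertex | Banks that must consist of codewords | Further conditions |
|---|---|---|
| $q$ | $A$ | none |
| $\tau_1$ | $A,B$ | $A=B$; the guarded word, if any, is zero |
| $\tau_2$ | $B$ | none |
| $\tau_3$ | $A,B$ | $A=U_\tau(B)$ |

Each condition splits into $O(|G|)$ local conditions on $O(1)$ bits. For each local condition, include clauses saying that it holds whenever the control bit of its vertex is on. Also include $|G|$ copies of a fixed CNF saying that the bits that are on form a single vertex or an edge of $Z$. The formula has constant width and $m=\Theta(|G|)$ clauses, with $m\ge|G|$.

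In $x^0$, only the initial control bit is on, and both banks encode the initial registers. The variable $y$ is the accepting control bit.

*Proof of (a).* To traverse $\tau$, copy $A$ into $B$ while at $q$, and move to $\tau_2$. Then rewrite $A$ as $U_\tau(B)$, and move to $q'$. Each move along $Z$ switches on the next bit before switching off the current one. Backward traversal is analogous, starting with $B=U_\tau^{-1}(A)$. All clauses stay satisfied.

*Proof of (b).* Let $v=E/(7D)$, so that $1\le v<|G|$ for large inputs. Choose $\zeta$ so that $\zeta m\le v$. The bits that are on then always form a vertex or an edge.

Keep a token on a vertex whose bit is on. Just before that bit is switched off, move the token to the other such vertex. At the end, move it to the accepting vertex if necessary. Call a bank *held* if the token's vertex requires it to consist of codewords. We maintain, for each held bank, a tuple of register values whose encoding is within distance $2Dv$ of the bank.

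A flip raises this distance to at most $2Dv+1\le E$. At most $v$ of the active checks fail, so (3), applied to the error in each word, restores the bound $2Dv$ for the same tuple.

When the token enters $\tau_1$ or $\tau_3$, one bank is already held. The required relation between the banks fails in at most $v$ bits. Hence the other bank is within $2(2Dv+v)\le E$ of the encoding of the corresponding tuple, and (3) again reduces this to $2Dv$. At $\tau_1$, the encoding of a guarded register has weight at most $2Dv+v\le E$. By (3), that register is zero.

The tuple attached to $B$ does not change while the token is inside a subdivided arc. A token that returns to the end it came from therefore restores the same configuration. A token that crosses the arc performs a legal undirected move. Every crossing needs at least one flip, so (b) follows from Section A.4. ∎

## Appendix B. Proofs of Lemmas 4.2 and 4.3

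**Proof of Lemma 4.2.** Suppose a clause is sound at $u^k$ and $u^{k+1}$ and is not lost. It has a literal $\ell$ with $u_\ell>1/2$ at both times. If $\ell=x$, both roundings make $\ell$ true. If $\ell=\neg x$, soundness gives $u_x\le1/2$ at both times, and again both roundings make $\ell$ true.

Pass between the two roundings by flipping the variables on which they differ. Every such clause stays satisfied, and there are at most $\zeta m/4+\zeta m/4+\zeta m/2=\zeta m$ other clauses. Each step takes at most $Km$ flips. Lemma 4.1(b) completes the proof. ∎

**Proof of Lemma 4.3.** A KL ball around a point mass is a singleton. So only the exit probability $q$ of each waiting state is uncertain. Put $z=Hq$, and let $[z_-,z_+]$ be its range. This range is the same for all tests and policies.

The normalized reward value of a root is $\theta_\tau+\gamma^J\xi_\tau$. By the Bellman equation, that of its waiting state is

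$$\theta_\tau+\alpha(z)\gamma^J\xi_\tau,\qquad\text{where }\alpha(z)=\frac{\gamma z}{1+\gamma z}.$$

No other state's value depends on the kernel. Since $c=1-r$,

$$V_r^\pi+V_c^\pi=H-\Big(\max_pV^\pi_{r,p}-\min_pV^\pi_{r,p}\Big).$$

The exit probabilities vary independently. This gives (1) with $\Lambda=H\gamma^J(\alpha_+-\alpha_-)/n$, where $\alpha_\pm=\alpha(z_\pm)$.

Bounding KL by $\chi^2$, the choice $z=1-\sigma/2$ has divergence at most $\sigma^2/(4\gamma H)\le\kappa$. On $[0,1]$ we have $\alpha'\ge\gamma/(1+\gamma)^2\ge2/9$. Hence $\alpha_+-\alpha_-\ge\sigma/9$, which gives the bound on $\Lambda$.

Now let $\kappa H\le1$. The Hellinger lower bound on KL gives $(\sqrt z-1)^2/H\le\kappa$, so $z_+-z_-\le4\sigma$. A waiting state has occupancy $1/(n(1+\gamma z))$, which varies by a factor of at most $1+4\sigma$. Every other occupancy is a nonnegative combination of $1$ and the numbers $1+\alpha(z_\tau)$, with coefficients independent of the kernel. This is because each root has the same initial mass as its waiting state. Such an occupancy varies by a factor of at most $(1+\alpha_+)/(1+\alpha_-)\le1+4\sigma$. ∎

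## Appendix C. Proof of Theorem 4.4

Fix $p^0\in\mathcal P$, taking the nominal kernel for a KL set. Let $\pi^*$ be optimal, and let $d_0,d_*$ be the occupancies of $\pi_0,\pi^*$ under $p^0$. For $t\in[0,1]$, define

$$\pi^t(\cdot|s)=(1-\lambda_t(s))\,\pi_0(\cdot|s)+\lambda_t(s)\,\pi^*(\cdot|s),\qquad\lambda_t(s)=\frac{t\,d_*(s)}{(1-t)d_0(s)+t\,d_*(s)}.$$

The flow equations are linear, so the state-action occupancy of $\pi^t$ under $p^0$ is the mixture of those of $\pi_0$ and $\pi^*$ with weights $1-t$ and $t$. Thus $V^{\pi^t}_{r,p^0}\ge V_r^{\pi_0}$ and $V^{\pi^t}_{c,p^0}\ge d$. The multiplicative bounds follow from $V_f^\pi\ge V^\pi_{f,p^0}/M$.

For a KL set, the chain rule bounds the divergence between the laws of $(s_i,a_i)$ under $p$ and $p^0$ by $i\kappa$. Pinsker's and Jensen's inequalities give

$$|V^\pi_{f,p}-V^\pi_{f,p^0}|\le\sum_{i\ge0}\gamma^i\min\{1,\sqrt{i\kappa/2}\}\le\sigma H.$$

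It remains to discretize. Occupancies lie in $[\rho_{\min}/H,1]$, so $\operatorname{logit}\lambda_t(s)-\operatorname{logit}t$ is a constant in $t$ of absolute value at most $\log(H/\rho_{\min})$. Put

$$B=\log\frac{H\log(e/\pi_{\min})}{\rho_{\min}\,\delta}.$$

Start at $\pi_0$, let $\operatorname{logit}t$ run from $-B$ to $B$ in increments of at most $\sqrt{8\delta}$, and finish at $\pi^*$.

By convexity, the first step has divergence at most $\lambda_t(s)\log(1/\pi_{\min})\le\delta$. The last has divergence at most $\log(1/\lambda_t(s))\le\delta$. Bernoulli distributions whose logits differ by $x$ have divergence at most $x^2/8$. Data processing therefore bounds every other step by $\delta$. ∎

## Appendix D. Proofs of Theorems 4.5 and 4.7

Use the instance of Section 4.1, and put $\Delta=\Lambda m'/2$. By Lemma 4.3, $\Delta=\Omega(\sigma H)$, with a constant depending only on $\mathsf T$. By (1), $V^*\le H/2$.

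**Setting the tests and dials.** Any mean $\mu$ strictly between the smallest and largest values on a test's list can be realized as follows. For an exit $e$, let $v_e=u_e-\mu$, with positive and negative parts $v_e^\pm$. Choose exits with probabilities proportional to

$$w_e=1+v_e^+\frac{\sum_iv_i^-}{\sum_i(v_i^+)^2}+v_e^-\frac{\sum_iv_i^+}{\sum_i(v_i^-)^2}.$$

Then $\sum_ew_ev_e=0$. The resulting policy on the tree is positive, continuous in $(u,\mu)$, and rational for rational data. At waiting states we use the uniform policy.

Let all dials take action $1$ with a common probability. They carry three quarters of the initial mass. So, whatever the rest of the policy, a unique probability in $[1/3,2/3]$ gives $V_c=d$, and it depends continuously on the rest of the policy.

**The initial policy.** Set $u_\ell=3/4$ for literals true in $x^0$, and $u_\ell=1/4$ for the others. Give the clause and consistency tests residual zero. Give the goal tests mean $1/6$, and hence residual $-1/2$. By (1), $V_r^{\pi_0}+V_c^{\pi_0}=H-\Delta$. Round the dial probability down to a rational within $\min\{\Delta/H,1/12\}$. Then

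$$d\le V_c^{\pi_0}\le d+\Delta,\qquad V_r^{\pi_0}\ge H/2-2\Delta.\tag{5}$$

**If $\mathsf T$ accepts, a safe path exists.** First raise the dials until $V_c=d$, which does not decrease $V_r$. From then on, use them to hold $V_c=d$.

Follow the flips of Lemma 4.1(a). For each flip, lower the true literal of the variable to $1/4$, and then raise its negation to $3/4$. Each clause is satisfied before and after the flip, so it has a literal that stays at $3/4$. Each variable always has a literal at $1/4$. Thus all test means can be held fixed, and $V_r$ is constant by (1).

At the end $u_y=3/4$, and we raise the goal means to $2/3$. This increases $V_r$ to $H/2$, so the final policy is optimal.

**A nearly safe run simulates $\mathsf T$.** Let $\epsilon\le\Delta/8$. Consider an $\eta$-local, $\epsilon$-safe run from $\pi_0$. By (1) and (5), every iterate has

$$\sum_\tau|\xi_\tau|\le\frac{2\Delta+2\epsilon}{\Lambda}\le\frac{9m'}8.$$

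So at most $27m'\le\zeta m/4$ tests have $|\xi_\tau|>1/24$. Call a clause *good* if its clause test and all its consistency tests have $|\xi_\tau|\le1/24$. At most $\zeta m/4$ clauses are not good.

The clause test of a good clause has mean at least $5/8=7/12+1/24$. It therefore selects a literal with $u_\ell\ge7/12$ with probability at least $1/24$. Each of its consistency tests has mean at most $3/8$, so $\min\{u_x,u_{\neg x}\}\le3/8$. Hence good clauses are sound.

Suppose a clause is good at $\pi_k$ and is lost in the next step. The trajectories starting at the root of its clause test put occupancy at least $\gamma^J/(24n)$ on literal states where the policy changes by at least $1/12$. This holds under every kernel, and the contributions of different roots add. There are therefore at most $288\cdot2^Jn\eta$ such clauses. For a sufficiently small constant $\eta$, this is at most $\zeta m/4$. At most $\zeta m/2$ clauses are then lost in total. Lemma 4.2 gives:

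$$\text{if the run ends with }u_y>1/2,\text{ then }\mathsf T\text{ accepts within }KmT\text{ steps.}\tag{6}$$

If $V^*=H/2$, every $\epsilon$-optimal policy has $\sum_\tau|\xi_\tau|\le2\epsilon/\Lambda\le m'/8$. Some goal test then has mean at least $2/3-1/8>1/2$, so $u_y>1/2$.

**Proof of Theorem 4.5.** Let $\mathsf T$ count to $2^\nu$ and accept. Choose $\nu$ to be a small constant multiple of the permitted number of states. The safe path exists, and $V^*=H/2$. By (6), every run in part 2 has $T\ge2^\nu/(Km)=2^{\Omega(n)}$. Part 3 is in Lemma 4.3. All constants are independent of $\gamma$ and $\kappa$. ∎

**Proof of Theorem 4.7.** Let $\mathsf T$ decide a PSPACE-complete language, padded so that linear space suffices. The instance and $\pi_0$ are computable in polynomial time. The dial probability needs only constant precision, since $\gamma$ and $\kappa$ are fixed.

The formula of Section A.5 always has a satisfying assignment with $y$ true: switch on only the accepting bit and set both banks to zero. The corresponding policy, with all residuals zero and $V_c=d$, shows that $V^*=H/2$ on every input. If $\mathsf T$ accepts, the safe path exists. If it rejects, (6) excludes every $\eta$-local, $\epsilon$-safe run to an $\epsilon$-optimal policy. ∎

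## Appendix E. Proof of Theorem 4.6

Take the formula for the machine that counts to $2^\nu$, and put

$$t=\Big\lceil\frac{16}\zeta\log M\Big\rceil,\qquad H=100(t+2),\qquad b=\frac{12Kt^2}M.$$

Then $\gamma^{t+2}\ge0.99$. We take $M$ large enough that $b\le1/100$.

Fix a regular multigraph of constant degree on the $m$ clauses whose nontrivial normalized eigenvalues have absolute value at most $\zeta/16$. A uniformly random walk of $t$ steps stays in a set of density $\omega$ with probability at most $(\omega+\zeta/16)^t$ (Hoory et al., 2006, Theorem 3.6). Hence

$$\text{the walk misses any given set of at least }\zeta m/8\text{ clauses with probability at most }1/M.\tag{7}$$

**The instance.** There are $K$ actions, and unused actions repeat an existing one. We say that *nature picks* from a list when $\mathcal P_s^a$ consists of all distributions on that list. Rewards and utilities are zero unless specified.

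- Three absorbing sinks $g_{10},g_{01},g_{11}$ have $(r,c)$ equal to their subscripts.
- One absorbing dial has reward $1$ for action $1$.
- Each literal has a chain of states $z_t,\dots,z_1$, with head $z_t$ and $z_0=g_{11}$. At $z_i$, under action $1$, nature picks from $\{z_{i-1},g_{10}\}$. Under the other actions, it picks from $\{z_{i-1},g_{01}\}$.
- Each clause $F$ has a state $[F]$, where the agent moves to the head of one of its literals.
- Each variable $x$ of $F$ has a state $[F,x]$, where the agent moves to the head of $x$ or of $\neg x$.

Each walk of $t$ steps also has three *entry states*, at which nature picks from the following lists:

1. $g_{10}$ and the states $[F]$ for $F$ on the walk;
2. the same list together with the head of $y$;
3. $g_{01}$ and the states $[F,x]$ for $F$ on the walk.

Let $S_F$ consist of $[F]$, the states $[F,x]$, both chains of each variable of $F$, the chain of $y$, and the sinks. This set is closed under transitions, and $|S_F|\le6Kt$.

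The distribution $\rho$ spreads mass $1-4b$ uniformly over the entry states and puts mass $3b$ on the dial. With the remaining probability $b$, it chooses a uniform clause $F$ and then a uniform state of $S_F$. The number of states is $mM^{O(1)}$.

**The mismatch coefficient.** The occupancies of the entry states and the dial do not depend on the kernel. For any other state $s$, let $\phi(s)$ be the fraction of clauses with $s\in S_F$. Then $\rho(s)\ge b\phi(s)/(6Kt)$.

Each vertex of a random walk is uniform, and the sets $S_F$ are closed. So, under any policy and kernel, $s$ is visited with probability at most $(t+1)\phi(s)\le2t\phi(s)$. If $s$ is not a sink, it is visited at most once, and

$$\frac{b\phi(s)}{6Kt}\le H\,d_p^\pi(s)\le2t\phi(s).$$

A sink has occupancy in $[b/(6Kt),1]$. In both cases, the ratio is at most $12Kt^2/b=M$.

**The chains.** For a literal $\ell$, let $p_i=\pi(1|z_i)$ and $u_\ell=\frac1t\sum_ip_i$. By induction and the AM–GM inequality, the normalized robust reward and utility of its head are, respectively,

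$$\gamma^t\prod_ip_i\le u_\ell^t\qquad\text{and}\qquad\gamma^t\prod_i(1-p_i)\le(1-u_\ell)^t.\tag{8}$$

**The safe path.** Represent a satisfying assignment by $p_i=1$ on true literals and $p_i=0$ on false ones. Each $[F]$ selects a true literal, and each $[F,x]$ selects the false literal of $x$. To flip $x$, make four continuous changes in order:

1. Move each $[F]$ to a literal that stays true.
2. Lower the chain of the true literal of $x$ to $0$.
3. Move each $[F,x]$ to that literal.
4. Raise the other chain of $x$ to $1$.

Follow Lemma 4.1(a), stopping when $y$ first becomes true. Throughout, entry states of type 1 have normalized reward $\gamma^{t+2}$, and those of type 3 have normalized utility $\gamma^{t+2}$ and reward zero. The reward of type 2 is zero until the last flip, when it rises to $\gamma^{t+2}$. Thus the average normalized reward $\bar v$ of the entry states is nondecreasing, from $\gamma^{t+2}/3$ to $2\gamma^{t+2}/3$.

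Mix this path with the uniform policy, using a weight so small that normalized state values change by at most $b/2$ and the first policy still rounds to $x^0$. The states other than the dial now contribute $(1-4b)\bar v+e$ to $V_r/H$. Here $\bar v$ refers to the unmixed path, and $e\in[-b/2,3b/2]$ is continuous.

Let the dial take action $1$ with probability $(2b-e)/(3b)\in[1/6,5/6]$, and the other actions with equal probabilities. Then

$$V_r/H=(1-4b)\bar v+2b,\qquad V_c/H\ge0.33(1-4b)-b/2\ge0.3.$$

This is a safe path. Its reward starts in $[0.3H,0.36H]$ and ends above $0.6H$. Let $\pi_0$ be its first policy.

**The lower bound.** Consider a $\zeta/(1200M)$-local run from $\pi_0$ that ends with $V_r\ge H/2$ and has $V_r,V_c\ge6bH$ at every iterate.

Suppose that, at some iterate, at least $\zeta m/8$ clauses have all their literals below $7/12$. By (7) and (8), the average normalized reward of the entry states is at most $1/M+(7/12)^t\le2/M<2b$. This gives $V_r<6bH$, a contradiction.

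Similarly, suppose that at least $\zeta m/8$ clauses contain a variable with $u_x,u_{\neg x}>1/2$. Entry states of types 1 and 2 have robust utility zero. The average normalized utility of the entry states is then at most $1/M+2^{-t}<2b$, contradicting $V_c\ge6bH$. Hence at most $\zeta m/4$ clauses are unsound.

For a lost clause $F$, the policy changes along one chain in $S_F$ sum to at least $t/12$. Since $d_p^\pi\ge\rho/H$, each lost clause contributes at least

$$\frac1H\cdot\frac b{6Ktm}\cdot\frac t{12}=\frac{t^2}{600(t+2)Mm}\ge\frac1{600Mm}$$

to the expected total variation of the step. So at most $\zeta m/2$ clauses are lost.

At the last iterate, $1/2\le V_r/H\le(1+u_y^t)/3+4b$, which forces $u_y>1/2$. Lemma 4.2 gives $T\ge2^\nu/(Km)$. Choose $\nu$ as large as the bound $n$ on the number of states allows, so that $\nu\ge n/M^{O(1)}$. Since $6b=O((\log M)^2/M)$, the theorem follows. ∎

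## Appendix F. Proof of Proposition 4.8

(a) Partition the policy space into boxes of side at most $\eta/|\mathcal A|$. From the current iterate, move to the successor of the last iterate in the same box, or to the final iterate if it lies in that box. Each move has size at most $2\eta$, and no two moves start in the same box.

(b) The robust Bellman operator $\mathcal T^\pi$ for $f$ is a monotone $\gamma$-contraction (Iyengar, 2005), and it is affine in $\pi$. Let $v^\pi$ be its fixed point, and let $v^*$ be the optimal robust value function.

Let $\pi^+$ be greedy for $v^\pi$. Every mixture $\bar\pi$ of $\pi$ and $\pi^+$ has $\mathcal T^{\bar\pi}v^\pi\ge v^\pi$, and hence $v^{\bar\pi}\ge v^\pi$. Also $\|v^*-v^{\pi^+}\|_\infty\le\gamma\|v^*-v^\pi\|_\infty$. After $O(H\log(2H/\epsilon))$ such segments from each of $\pi$ and $\pi'$, we reach two policies whose values are within $\epsilon/H$ of $v^*$.

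The operators of both policies satisfy $\mathcal Tv^*\ge v^*-\epsilon/H$, and so do those of their mixtures. Every such mixture therefore has value at least $v^*-\epsilon$. Concatenate the segments from $\pi$, the segment joining these two policies, and the segments from $\pi'$ in reverse. Dividing each into $\lceil1/\eta\rceil$ steps completes the proof. ∎
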